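\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Global $\Op(k^{-2})$ Rate of\\
Multilevel Gradient-Regularized Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsipinakis and Voigt proved that the multilevel gradient-regularized Newton method with row-nested restriction operators reduces the optimality gap of a convex function with Lipschitz-continuous Hessian at the rate $\Op(k^{-2})$. We give a self-contained proof of about one page. It uses a single potential, formed from the gap and a truncated gradient norm, and it neither counts iterations nor examines transitions between levels. The proof applies to arbitrary restriction operators and gives an explicit bound at every iteration, with a constant that does not depend on the number of levels.
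\end{abstract}

\noindent\textbf{Key words.} multilevel optimization, gradient regularization, Newton's method, convex optimization, potential function

\smallskip
\noindent\textbf{MSC codes.} 90C25, 90C30, 65K05

\section{Introduction}

For a convex function $f$ with $L$-Lipschitz Hessian, the cubic Newton method of Nesterov and Polyak \cite{NP} drives the optimality gap to zero at the rate $\Op(k^{-2})$. Mishchenko \cite{M} and Doikov and Nesterov \cite{DN} obtained the same rate with one linear solve per iteration, by adding to the Hessian a multiple of the identity of order $\sqrt{L\norm{\nabla f(x_k)}}$.

Multilevel methods make this solve cheaper by restricting it to the row space of one of several matrices $R_1,\ldots,R_\ell$. Following Gratton, Sartenaer, and Toint \cite{GST}, one fixes $\sigma,\varepsilon>0$ and regards the coarse level $i$ as \emph{eligible} at $x_k$ if
\begin{equation}\label{eq:eligible}
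  \norm{R_i\nabla f(x_k)}\ge\sigma\norm{\nabla f(x_k)}
  \qquad\text{and}\qquad
  \norm{R_i\nabla f(x_k)}\ge\varepsilon .
\end{equation}
When no level is eligible, a fine (full-space) step is taken.

Tsipinakis and Voigt \cite{TV} recently showed that the $\Op(k^{-2})$ rate survives this selection rule. They treat one coarse level \cite[Theorem~2.5]{TV}, several levels with sufficiently frequent fine steps \cite[Theorem~3.3]{TV}, and, as their main result, several levels with \emph{row-nested} operators, where $R_{i+1}$ is obtained by appending rows to $R_i$ \cite[Theorem~3.8]{TV}. The main result controls the gap along the whole run, including long stretches of coarse steps. Its proof bounds the growth of the gradient under coarse steps, gives each level its own weighted gradient norm, and checks ten types of transition. It then tunes three parameters and distinguishes whether contracting steps are frequent or rare.

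\medskip
\noindent\textbf{Contributions.}
We prove all three results by one short argument (Lemma~\ref{lem:step} and Theorem~\ref{thm:main}), which uses no relation between the operators. Let $\tau\coloneqq\varepsilon/\max_i\norm{R_i}$. We show that, for an explicit $K$, every step decreases the potential
\begin{equation}\label{eq:potential}
  \Phi_k\coloneqq K\bigl(f(x_k)-f^*\bigr)
  +\tfrac43\min\bigl\{\norm{\nabla f(x_k)},\,\tau\bigr\}^{3/2}
\end{equation}
by at least $\norm{\nabla f(x_k)}^{3/2}$. The simplification comes from the truncation at $\tau$. If the gradient norm is below $\tau$, the step is an ordinary full-space step. Otherwise the second term of \eqref{eq:potential} is already at its maximum, so it does not matter what the step does to the gradient, and a decrease in $f$ comparable to that of gradient descent is enough. We therefore never have to estimate a gradient, full or reduced, after a coarse step.

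The shorter proof also gives a better constant. As $\varepsilon\to0$, ours grows like $\varepsilon^{-1}$, whereas that of \cite[Theorem~3.8]{TV} grows at least like $\varepsilon^{-2\ell}$. For general operators the order $\varepsilon^{-1}$ is optimal (Proposition~\ref{prop:sharp}).

\subsection{Related work}

For the full-space method, Mishchenko \cite{M} counts the steps at which the gradient norm drops sharply, while Doikov and Nesterov \cite{DN} average ratios of consecutive gradient norms. The counting argument was carried over to subspace steps by Tsipinakis and Parpas \cite{TP}, under a test that involves the next iterate, and by Zozoulenko et al.\ \cite{ZFCG}, under an accuracy condition on the restricted step. It also underlies \cite{TV}.

The technique closest to ours is that of Bergou, Kissami, Takeda, and Richt\'arik \cite[Theorem~2.11 and Section~2.7]{BKTR}, who study a full-space method with compressed Hessians. Without compression, their Lyapunov function has the form \eqref{eq:potential} with $\tau=\infty$. The untruncated potential, and the use of Young's inequality to show that a full-space step decreases it, are thus due to them. What we add is the truncation, which lets the same potential handle coarse steps.

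Our one-step estimates are variants of known ones, and we prove them in full. Inequality \eqref{eq:descent} appears in \cite[Lemma~3.3]{TP}, and Lemma~\ref{lem:step}(b) is, up to the constant, the basic estimate of \cite{M,DN}. Lemma~\ref{lem:step}(a) refines the observation in \cite[Lemma~A.2]{TV} that each coarse step lowers $f$ by a fixed amount, so that there are finitely many of them. As noted in \cite{TV}, this observation yields an asymptotic rate for general operators, since a full-space analysis can be started after the last coarse step. That route gives no rate while coarse steps still occur. The truncation removes both the count and the restart, and covers the entire run.

\subsection{Main assumptions and notation}

Let $f:\R^n\to\R$ be convex and twice continuously differentiable, and let $x_0$ be the starting point. Norms are Euclidean for vectors and spectral for matrices. Our hypotheses on $f$ are those of \cite{TV}.

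\begin{assumption}\label{ass:f}
The set $\mathcal L\coloneqq\{x: f(x)\le f(x_0)\}$ is bounded, and $\nabla^2f$ is Lipschitz continuous on $\R^n$ with constant $L>0$.
\end{assumption}

Thus $f$ has a minimizer $x^*$, with value $f^*$. We put
\[
  H\coloneqq\max_{x\in\mathcal L}\norm{\nabla^2f(x)},\quad
  D\coloneqq\max_{x\in\mathcal L}\norm{x-x^*},\quad
  g_k\coloneqq\norm{\nabla f(x_k)},\quad
  \Delta_k\coloneqq f(x_k)-f^*.
\]
The only facts that our proof takes from the literature are the Taylor estimates \cite[Lemma~1]{NP}: for all $x,s\in\R^n$,
\begin{gather}
  f(x+s)\le f(x)+\nabla f(x)^\top s+\tfrac12 s^\top\nabla^2f(x)s+\tfrac L6\norm{s}^3,
  \label{eq:taylor-f}\\
  \norm{\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s}\le\tfrac L2\norm{s}^2.
  \label{eq:taylor-g}
\end{gather}

\noindent\textbf{Organization.}
Section~\ref{sec:method} contains the method and the complete proof of its rate. Section~\ref{sec:constant} examines the resulting constant, and Section~\ref{sec:conclusions} gives closing remarks.

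\section{The multilevel Newton method with gradient regularization}\label{sec:method}

Algorithm~\ref{alg:mlrn} is the method of \cite{TV}, with the fine step written as the case $R=I_n$. Taking $\ell=1$ gives the two-level method. We need only the following from its input.

\begin{assumption}\label{ass:R}
The matrices $R_i\in\R^{n_i\times n}$, $i=1,\ldots,\ell$, are arbitrary, $\varepsilon>0$, and $0<\sigma\le\zeta\coloneqq\max_i\norm{R_i}$.
\end{assumption}

This includes the setting of \cite{TV}, where the $R_i$ have full row rank, $n_1<\cdots<n_\ell<n$, and $\sigma<\min\{1,\min_i\norm{R_i}\}$.

\begin{algorithm}[ht]
\caption{Multilevel regularized Newton method \cite{TV}}
\label{alg:mlrn}
\begin{algorithmic}
\REQUIRE $x_0$, $L$, $R_1,\ldots,R_\ell$, $\sigma$, $\varepsilon$.
\FOR{$k=0,1,\ldots$}
\STATE If $\nabla f(x_k)=0$, stop.
\STATE Let $R\coloneqq R_i$ for the least $i$ satisfying \eqref{eq:eligible}, or $R\coloneqq I_n$ if there is none.
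\STATE Set $\omega\coloneqq\norm{R}$, \ $v\coloneqq R\nabla f(x_k)$, \ $\alpha\coloneqq\sqrt{\omega^3L\norm{v}/2}$, \ $A\coloneqq R\nabla^2f(x_k)R^\top+\alpha I$.
\STATE Set $d\coloneqq-A^{-1}v$ and $x_{k+1}\coloneqq x_k+R^\top d$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define
\begin{equation}\label{eq:constants}
  \kappa\coloneqq\frac{\sigma}{\zeta}\le1,\qquad
  \tau\coloneqq\frac{\varepsilon}{\zeta},\qquad
  K\coloneqq\frac{8}{\kappa^2}\biggl(\frac{H}{\sqrt\tau}+\sqrt{\frac L2}\biggr).
\end{equation}
The selection rule enters the analysis through two properties of each step:
\begin{equation}\label{eq:selection}
  \norm{v}\ge\kappa\omega g_k,
  \qquad\text{and}\qquad
  R=I_n\ \text{ whenever }g_k<\tau.
\end{equation}
Indeed, a fine step has $\norm v=\omega g_k$, while a coarse step has $\norm v\ge\sigma g_k\ge\kappa\omega g_k$ and $\zeta g_k\ge\norm v\ge\varepsilon$. In particular $\alpha>0$, and $A\succeq\alpha I$ by convexity, so the step is well defined.

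The next lemma bounds the decrease of $f$ on either side of the threshold $\tau$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:f} and~\ref{ass:R}, the iterates of Algorithm~\ref{alg:mlrn} lie in $\mathcal L$, and each step satisfies
\begin{itemize}
\item[\rm(a)] $K(\Delta_k-\Delta_{k+1})\ge g_k^{3/2}$ \ if $g_k\ge\tau$;
\item[\rm(b)] $K(\Delta_k-\Delta_{k+1})\ge g_{k+1}^2/\sqrt{g_k}$ \ if $g_k<\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
From $A\succeq\alpha I$ we get $\norm d\le\norm v/\alpha$, that is, $\omega^3L\norm d\le2\alpha$. Apply \eqref{eq:taylor-f} with $s=R^\top d$ and use $v=-Ad$ to obtain
\begin{equation}\label{eq:descent}
  \Delta_k-\Delta_{k+1}
  \ge d^\top Ad-\tfrac12d^\top(A-\alpha I)d-\tfrac{\alpha}{3}\norm d^2
  \ge\tfrac12d^\top Ad .
\end{equation}
Hence $f$ does not increase, and all iterates lie in $\mathcal L$.

(a) Since $x_k\in\mathcal L$, $\norm v\le\omega g_k$, and $g_k\ge\tau$, we have
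\[
  \norm A\le\omega^2\bigl(H+\sqrt{Lg_k/2}\bigr)\le\tfrac18K\kappa^2\omega^2\sqrt{g_k}.
\]
With \eqref{eq:selection}, this gives $d^\top Ad=v^\top A^{-1}v\ge\norm v^2/\norm A\ge8g_k^{3/2}/K$. Now use \eqref{eq:descent}.

(b) By \eqref{eq:selection}, $R=I_n$, so $\nabla f(x_k)+\nabla^2f(x_k)d=-\alpha d$. Then \eqref{eq:taylor-g} gives $g_{k+1}\le\alpha\norm d+\frac L2\norm d^2\le2\alpha\norm d$. Therefore, by $A\succeq\alpha I$ and \eqref{eq:descent},
\[
  g_{k+1}^2\le4\alpha\,d^\top Ad\le8\alpha(\Delta_k-\Delta_{k+1}).
\]
Finally, $8\alpha=8\sqrt{Lg_k/2}\le K\sqrt{g_k}$.
\end{proof}

\subsection{Convergence analysis}

The potential \eqref{eq:potential} turns both parts of Lemma~\ref{lem:step} into the same inequality, from which the rate follows.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:R} hold, and put $B\coloneqq KD+\frac43\sqrt\tau$, with $K$ and $\tau$ as in \eqref{eq:constants}. Then every iterate of Algorithm~\ref{alg:mlrn} satisfies
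\[
  f(x_k)-f^*\le\frac{4B^3}{K\,(k+2)^2}.
\]
\end{theorem}

\begin{proof}
We may assume $g_k>0$, since otherwise $\Delta_k=0$. Then $g_j>0$ and $x_{j+1}$ is defined for all $j\le k$. We claim that $\Phi_j=K\Delta_j+\frac43\min\{g_j,\tau\}^{3/2}$ satisfies
\begin{equation}\label{eq:decrease}
  \Phi_j-\Phi_{j+1}\ge g_j^{3/2},\qquad j=0,\ldots,k.
\end{equation}
If $g_j\ge\tau$, the truncated term cannot increase, and \eqref{eq:decrease} follows from Lemma~\ref{lem:step}(a). If $g_j<\tau$, Lemma~\ref{lem:step}(b) gives
\[
  \Phi_j-\Phi_{j+1}
  \ge\frac{g_{j+1}^2}{\sqrt{g_j}}+\frac43g_j^{3/2}-\frac43g_{j+1}^{3/2}
  \ge g_j^{3/2},
\]
where the last step is Young's inequality $4a^{3/4}b^{1/4}\le3a+b$ with $a=g_{j+1}^2/\sqrt{g_j}$ and $b=g_j^{3/2}$. This proves \eqref{eq:decrease}.

By convexity, $\Delta_j\le\nabla f(x_j)^\top(x_j-x^*)\le Dg_j$. Also $\min\{g_j,\tau\}^{3/2}\le\sqrt\tau\,g_j$. Thus $0<\Phi_j\le Bg_j$ for $j\le k$. Since $t\mapsto t^{-1/2}$ is convex, \eqref{eq:decrease} yields
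\[
  \Phi_{j+1}^{-1/2}-\Phi_j^{-1/2}
  \ge\frac{\Phi_j-\Phi_{j+1}}{2\Phi_j^{3/2}}
  \ge\frac1{2B^{3/2}},\qquad j<k.
\]
Moreover, $\Phi_0\ge g_0^{3/2}\ge(\Phi_0/B)^{3/2}$ by \eqref{eq:decrease}, so $\Phi_0^{-1/2}\ge B^{-3/2}$. Summing gives $\Phi_k^{-1/2}\ge(k+2)/(2B^{3/2})$, and the theorem follows from $K\Delta_k\le\Phi_k$.
\end{proof}

Theorem~\ref{thm:main} contains Theorems~2.5, 3.3, and~3.8 of \cite{TV}. It requires neither row-nestedness nor a minimum frequency of fine steps, and its bound does not involve the time of the last coarse step. Because only \eqref{eq:selection} was used, the bound remains valid if each step takes any eligible level or the fine level, and if the operators change with $k$ while their norms stay at most $\zeta$.

\section{The constant in the rate}\label{sec:constant}

This section is not needed for Theorem~\ref{thm:main}. We first compare our bound with the explicit one obtained in the proof of \cite[Theorem~3.8]{TV}. The set $\mathcal L$ is convex and contains $x^*$, so $g_k\le HD$. Coarse steps can therefore occur only if $\tau\le HD$, which we assume for the comparison. Then $KD\ge8\sqrt\tau$, and so $B\le\frac76KD$. Let
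\[
  M\coloneqq1+H\sqrt{\frac{2\zeta}{L\varepsilon}},
\]
which is the gradient growth factor supplied by \cite[Lemma~2.4]{TV}. Since $K^2=32L\kappa^{-4}M^2$ and $4(7/6)^3<7$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:ours}
  f(x_k)-f^*\le\frac{224\,LD^3}{(k+2)^2}\cdot\frac{M^2}{\kappa^4}.
\end{equation}
The bound in \cite{TV} is the larger of a geometrically decaying term and
\[
  \frac{32\,LD^3}{\kappa^3\rho^4(1+\theta k/2)^2},
\]
where the parameters chosen there satisfy $\rho<(\kappa/M)^\ell$ and $\theta<1/(\ell+1)\le1/2$. That bound is thus at least
\[
  \frac{512\,LD^3}{(k+4)^2}\cdot\frac{M^{4\ell}}{\kappa^{4\ell+3}},
\]
which exceeds the right-hand side of \eqref{eq:ours} for all $\ell\ge1$ and $k\ge2$.

Both bounds deteriorate as $\varepsilon\to0$, and in \eqref{eq:ours} the loss is of order $\varepsilon^{-1}$. For general operators this loss is a feature of the method itself.

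\begin{proposition}\label{prop:sharp}
Let $k\ge1$ and $\varepsilon=1/(2k+2)$. There is an instance satisfying Assumptions~\ref{ass:f} and~\ref{ass:R}, with $n=3$, $\ell=2$, $\zeta=1$, $\sigma=\frac12$, $L\le1$, and $H,D\le2$, for which
\[
  f(x_k)-f^*>\frac1{4\mathrm e\,\varepsilon\,(k+1)^2}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Once the gradient norm in the potential is truncated at the eligibility threshold, the multilevel method can be analyzed like the full-space method, at the price of the single extra estimate in Lemma~\ref{lem:step}(a). The $\Op(k^{-2})$ bound then holds at every iteration for any restriction operators. The operators in Proposition~\ref{prop:sharp} are not row-nested, and we leave open whether row-nestedness permits a milder dependence on $\varepsilon$.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

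The example is the familiar zigzag of alternating minimization on an ill-conditioned quadratic. Let $c\coloneqq\sqrt{k/(k+1)}$, so that $1-c^2=2\varepsilon$ and $c^{2k}>1/\mathrm e$. With $e_1,e_2,e_3$ the standard basis of $\R^3$, take
\[
  f(y)=\tfrac12\norm y^2-c\,y_1y_2,\qquad
  x_0=(1,c,0)^\top,\qquad
  R_1=e_1^\top,\qquad
  R_2=[\,e_2\ \ e_3\,]^\top .
\]
The Hessian has eigenvalues $1$ and $1\pm c$, and $f(x_0)=(1-c^2)/2$. Hence $f^*=0$ and $H=D^2=1+c<2$. Every $L>0$ is a Lipschitz constant of the Hessian.

Both reduced Hessians are identity matrices, so the coarse steps are defined for $L=0$ as well, and they are continuous in the current point and in $L\ge0$. Consider first $L=0$. A step on level~1 replaces $y_1$ by $cy_2$, and a step on level~2 replaces $(y_2,y_3)$ by $(cy_1,0)$. For $j\le k$ we have $2\varepsilon c^j>\varepsilon$, and induction gives
\[
\begin{aligned}
  x_j&=(c^j,c^{j+1},0)^\top, &\quad \nabla f(x_j)&=2\varepsilon c^je_1 &\quad&\text{for even } j,\\
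  x_j&=(c^{j+1},c^j,0)^\top, & \nabla f(x_j)&=2\varepsilon c^je_2 &&\text{for odd } j.
\end{aligned}
\]
At each of these points, one level satisfies both inequalities in \eqref{eq:eligible} strictly, and the other has zero restricted gradient. Moreover,
\[
  f(x_k)=\varepsilon c^{2k}>\frac{\varepsilon}{\mathrm e}
  =\frac1{4\mathrm e\,\varepsilon\,(k+1)^2}.
\]
By continuity, for all sufficiently small $L>0$ the same levels are selected in the first $k$ steps and this strict inequality persists. \qed

\end{document}
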